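\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Clipping at All Scales: Minimax Rates for Differentially Private\\ Non-Convex Optimization in Every Gradient Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

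\begin{document}
\maketitle

\begin{abstract}
How small a gradient can a differentially private algorithm reach on a non-convex empirical risk? We answer this question under $\epsilon$-DP for every geometry of the per-sample gradients. If the $N$ gradients have a bounded $p$-th moment in the norm of a known symmetric convex body $K$, the minimax gradient norm is
$\max_{k\le N\epsilon}(k/(N\epsilon))^{1-1/p}e_k(K)$
up to logarithmic factors, where $e_k(K)$ are the entropy numbers of $K$. This is also the optimal error for estimating a \emph{single} gradient, so non-convexity costs only logarithms. The algorithm takes exponential time, and its rate stays optimal under $(\epsilon,\delta)$-DP when $K$ has polynomially many vertices. We then show that plain DP-SGD is minimax optimal among all $(\epsilon,\delta)$-DP algorithms for over-parameterized smooth losses with sparse or layer-wise low-rank gradients. The rate is $\tilde\Theta\big(\sqrt[4]{s/(N^2\epsilon^2)}\big)$, where $s$ is the sparsity or, for a multilayer perceptron, the number of neurons. It does not depend on the number of parameters, and it is the square of the best previous bound for sparse gradients.
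\end{abstract}

\section{Introduction}

A model trained on personal records can reveal those records. Differential privacy (DP) limits what any single record can do to the trained model, and it is now the standard protection against such leakage. The underlying task is to minimize an \textit{empirical risk} privately:
\begin{equation}\label{eq:erm}
\min_{x\in\R^d} f(x)\triangleq\frac1N\sum_{i=1}^N\ell(x,\xi_i).
\end{equation}
In deep learning $f$ is non-convex, and the usual goal is a point at which $\|\nabla f\|$ is small.

The standard algorithm is DP-SGD \cite{abadi}. Given a mini-batch $\mathcal S$, per-sample gradients $g^{(i)}=\nabla\ell(x,\xi_i)$, a clipping threshold $c$, a learning rate $\eta$ and a noise multiplier $\sigma$, it moves to
\begin{equation}\label{eq:dpsgd}
x^+=x-\eta\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\min\Big\{1,\frac{c}{\|g^{(i)}\|}\Big\}g^{(i)}+z\Big),\qquad z\sim\mathcal N(0,c^2\sigma^2I_d).
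\end{equation}
Yang et al.\ \cite{yang} proved that it reaches gradient norm $\tilde{\mathcal O}\big((\sqrt d/(N\epsilon))^{1/2}\big)$, with the clipping bias accounted for and with only generalized smoothness of $f$. When every loss is smooth and Lipschitz, variance reduction raises the exponent to $2/3$ \cite{arora,tran}. The known lower bound, $\sqrt d/(N\epsilon)$, is the error of estimating one gradient \cite{arora}. Two questions follow. Is private non-convex optimization harder than estimating one gradient? And is DP-SGD ever the best one can do?

All these bounds use only the Euclidean length of a per-sample gradient. Much more is usually known. In an embedding model the gradient is sparse, and in a dense layer it is an outer product. For $s$-sparse gradients, Ghazi et al.\ \cite{ghazi} proved the nearly dimension-free rate $(\sqrt s/(N\epsilon))^{1/4}$ and left its optimality open.

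In this paper, we describe the per-sample gradients by an arbitrary symmetric convex body $K$ and a moment index $p\in(1,\infty]$. The quantity that governs the problem is
\begin{equation}\label{eq:rate}
\cE_p(K)\triangleq\max_{1\le k\le N\epsilon}\Big(\frac{k}{N\epsilon}\Big)^{1-1/p}e_k(K),
\end{equation}
where $e_k(K)$ is the least radius for which $2^{k-1}$ Euclidean balls cover $K$. We obtain the following results.
\begin{itemize}
\item \textbf{The minimax rate under $\epsilon$-DP.} For every $K$ and $p$, a new algorithm, DP-Chain, reaches gradient norm $\tilde{\mathcal O}(\cE_p(K))$ (Theorem~\ref{thm:chain}). Only $f$ has to be smooth, and its smoothness and initial gap enter logarithmically. No $\epsilon$-DP algorithm does better, even on quadratics (Theorem~\ref{thm:lower}).
\item \textbf{The same rate under $(\epsilon,\delta)$-DP for polytopes.} If $K$ has $V$ vertices, allowing $\delta>0$ gains at most $\sqrt{\log V}$ and further logarithms (Theorem~\ref{thm:lower}). For gradients of polylogarithmic sparsity we obtain the minimax rate $\tilde\Theta(\min\{1/\sqrt{N\epsilon},\sqrt d/(N\epsilon)\})$ in every dimension.
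\item \textbf{Optimality of DP-SGD.} For smooth losses, the $d$ in the bound of \cite{yang} can be replaced by the dimension of the set of gradients that one record can produce. For over-parameterized models with sparse or layer-wise low-rank gradients, no $(\epsilon,\delta)$-DP algorithm improves the resulting rate (Corollary~\ref{cor:sgd} and Theorem~\ref{thm:lowerstruct}).
\end{itemize}
Two limits should be stated at once. DP-Chain is not efficient. Also, we do not determine the $(\epsilon,\delta)$-DP rate when $K$ is the Euclidean ball; our results leave the gap in that case as it was.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:alg} gives the algorithms and their guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} concludes. Full proofs are in the appendix.

\begin{table}[t]
\caption{Gradient norm bounds for non-convex empirical risk minimization, with $m=N\epsilon$. Logarithms and the Lipschitz, smoothness and gap constants are omitted. ``Structured'' refers to Definition~\ref{def:cone}.}
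\label{tbl}
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Algorithm & Gradients & Privacy & Upper bound & Lower bound\\
\midrule
DP-SGD \cite{yang} & Euclidean & $(\epsilon,\delta)$ & $(\sqrt d/m)^{1/2}$ & $\sqrt d/m$\\
Variance reduction$^{*}$ \cite{arora,tran} & Euclidean & $(\epsilon,\delta)$ & $(\sqrt d/m)^{2/3}$ & $\sqrt d/m$\\
Warm start$^{*\dagger\ddagger}$ \cite{luw} & Euclidean & $(\epsilon,\delta)$ & $d^{2/3}/m$ & $\sqrt d/m$\\
Bias-reduced SGD$^{*}$ \cite{ghazi} & $s$-sparse & $(\epsilon,\delta)$ & $(\sqrt s/m)^{1/4}$ & \\
\midrule
DP-Chain$^{\dagger}$ \textbf{(ours)} & any $K$, $p$ & $\epsilon$ & $\cE_p(K)$ & matching\\
DP-Chain$^{\dagger}$ \textbf{(ours)} & $V$ vertices & $(\epsilon,\delta)$ & $\cE_p(K)$ & $\cE_p(K)/\sqrt{\log V}$\\
DP-Chain$^{\dagger}$ \textbf{(ours)} & structured & $(\epsilon,\delta)$ & $\sqrt{sd}/m$ & $\sqrt d/m$ if $d\le m\sqrt s$\\
DP-SGD$^{*}$ \textbf{(our analysis)} & structured & $(\epsilon,\delta)$ & $(\sqrt s/m)^{1/2}$ & matching if $d\ge m\sqrt s$\\
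\bottomrule
\end{tabular}
\end{center}
{\footnotesize $^{*}$Every loss is smooth. $^{\dagger}$Exponential time. $^{\ddagger}$Needs a known set of constant diameter containing a near-minimizer.}
\end{table}

\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
The dataset is $\D=(\xi_1,\dots,\xi_N)$, and each $\ell(\cdot,\xi)$ is continuously differentiable. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball and $Z$ for a standard Gaussian vector.

\begin{Definition}[$(\epsilon,\delta)$-DP]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\D)\in S]\le e^\epsilon\Pr[\mathcal M(\D')\in S]+\delta$ for all events $S$ and all $\D,\D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{Definition}

Throughout, $\epsilon\le1$, $m\triangleq N\epsilon\ge2$ and $q\triangleq1-1/p$. The set $K=-K$ is compact and convex with non-empty interior. Its norm is $\|g\|_K=\min\{t\ge0:g\in tK\}$, and the dual norm is $\|v\|_{K^\circ}=\max_{g\in K}\langle g,v\rangle$. We abbreviate \eqref{eq:rate} to $\cE$. Note that $e_1(K)=\max_{g\in K}\|g\|$. The letters $C,c_0$ denote positive universal constants, and $\tilde{\mathcal O},\tilde\Theta$ hide logarithmic factors.

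\subsection{Assumptions on Smoothness and Gradient Geometry}

\begin{Assumption}\label{as:smooth}
We know $x_0$ and $\Delta>0$ with $f(x_0)-\inf f\le\Delta$. For some $L_0>0$ and $L_1\ge0$, we have
$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ whenever $\|x-y\|\le1/L_1$.
\end{Assumption}
This is the generalized smoothness of \cite{zhangclip,yang}, required only locally. It concerns $f$ and not the individual losses. The case $L_1=0$ is ordinary $L_0$-smoothness.

\begin{Assumption}\label{as:moment}
For a known body $K$, a known $p\in(1,\infty]$ and a known continuously differentiable function $\ell_0$, the functions $u_i\triangleq\ell(\cdot,\xi_i)-\ell_0$ satisfy
\[
\Big(\frac1N\sum_{i=1}^N\|\nabla u_i(x)\|_K^p\Big)^{1/p}\le1\qquad\text{for all }x\in\R^d.
\]
For $p=\infty$ the left side is a maximum.
\end{Assumption}
Typically $\ell_0$ is zero or a regularizer. For finite $p$, the records with large gradients may change with $x$. We never use these assumptions for privacy. Our main examples of $K$ come from the following two cones.

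\begin{Definition}[Structured gradients]\label{def:cone}
The symbol $\cC_s\subseteq\R^d$ denotes either of these sets.
\begin{itemize}
\item \emph{Sparse:} the vectors with at most $s\le d$ non-zero entries.
\item \emph{Layered:} the tuples of $H$ matrices of size $n\times n$, each of rank at most $r\le n$. Here $d=Hn^2$ and $s\triangleq Hnr$.
\end{itemize}
\end{Definition}
If a weight matrix is applied to $r$ vectors in the forward pass, back-propagation writes its gradient as a sum of $r$ outer products. So the layered structure follows from the architecture, whatever the data. For a multilayer perceptron, $r=1$ and $s$ is the number of neurons.

\subsection{More Related Works}

\noindent{\bf Private Non-Convex Optimization:}
Besides the results in Table~\ref{tbl}, the exponential mechanism \cite{mt} with the gradient norm as its score gives $\tilde{\mathcal O}(d/m)$; see, e.g., \cite{ll}. This is the case $K=\B$, $p=\infty$ of Theorem~\ref{thm:chain}. Lowy et al.\ \cite{luw} reach the convex rate under quasar-convexity or a Kurdyka--\L ojasiewicz condition. We put no condition of this kind on the landscape. The bias of clipping is analyzed in \cite{yang,koloskova}. The outer loop of DP-Chain follows the variational principles of Ekeland \cite{ekeland} and Borwein and Preiss \cite{bp}. Its convex counterpart is recursive regularization \cite{allenzhu}, which was made private in \cite{arora}.

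\vspace{2mm}
\noindent{\bf Dimension-Free Private Learning:}
Ma et al.\ \cite{ma} and Zhang et al.\ \cite{dpzero} replace $d$ by an assumed bound on the trace of the Hessian, and Theorem~\ref{thm:sgd} uses their idea. Trace bounds were regarded as inapplicable to sparse gradients \cite{ghazi}. What we add is that the structure of the gradients forces such a bound, and that the resulting rate is minimax optimal. Gaucher et al.\ \cite{gaucher} show that dimension-free private mean estimation can fail when the covariance is unknown. This is one reason to take $K$ as known.

\vspace{2mm}
\noindent{\bf Geometry of Private Mean Estimation:}
Estimating one mean over a general body is studied in \cite{ht,ntz,bbns}, and heavy tails are treated in \cite{bd}. The closest work is that of B\l asiok et al.\ \cite{bbns}, who chain over the data universe and prove packing lower bounds. We chain over the parameter space, which allows non-linear and non-convex losses. Our lower bounds use established tools: packing \cite{ht,bbns}, a comparison of pure and approximate DP in the spirit of \cite{ntz}, fingerprinting \cite{buv,bsu}, and the block construction of \cite{ghazi}.

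\section{Chained Selection and Clipped SGD with Perturbation}\label{sec:alg}

\subsection{Algorithms and Their Privacy Guarantees}

Lemma~\ref{lem:dual} provides universal constants $a\ge2$, $b\ge1$ and, for each $j\ge1$, a partition $\cP_j$ of $\B$ with at most $2^{b2^j}$ cells. Each cell has $\|\cdot\|_{K^\circ}$-diameter at most $a\,e_{2^j}(K)$. These partitions do not depend on the data. Given a number of rounds $R$ and a failure probability $\beta\in(0,1)$, set
\begin{equation}\label{eq:gamma}
J=\lfloor\log_2m\rfloor,\qquad \iota=\ln(RJ/\beta),\qquad\gamma=24ab\,RJ(J+\iota)\,\cE .
\end{equation}
Let $\clip_c$ be the projection of $\R$ onto $[-c,c]$.

Algorithm~\ref{alg} locates a minimizer by choosing smaller and smaller cells. It clips per-sample \emph{loss increments} rather than gradients, and it halves the threshold at each level. Arbitrary choices are made by fixed rules that do not look at the data.

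\begin{algorithm}[t]
\caption{Differentially Private Chained Selection, DP-Chain}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $\Delta$, $\ell_0$, $K$, $p$; privacy level $\epsilon$; number of rounds $R$; failure probability $\beta$.
\FOR{$t=0$ {\bfseries to} $R-1$}
\STATE Set $r_t=2^{-t}\Delta/\gamma$, \ $A_0=x_t+r_t\B$, \ and $\psi_t(x)=\ell_0(x)+\gamma\sum_{t'\le t}\|x-x_{t'}\|$.
\FOR{$j=0$ {\bfseries to} $J-1$}
\STATE Pick an anchor $y\in A_j$ and set the threshold $c_{t,j}=a\,r_t\,\cE\,m/2^{j}$.
\STATE Define $\hat f(x)=\psi_t(x)+\frac1N\sum_{i=1}^N\clip_{c_{t,j}}\big(u_i(x)-u_i(y)\big)$.
\STATE Among the non-empty sets $A=A_j\cap(x_t+r_tP)$ with $P\in\cP_{j+1}$, draw $A_{j+1}$ according to
\[\Pr[A_{j+1}=A]\ \propto\ \exp\Big(-\frac{m}{4RJ\,c_{t,j}}\,\inf_{A}\hat f\Big).\]
\ENDFOR
\STATE Let $x_{t+1}$ minimize $\psi_t$ over the closure of $A_J$.
\ENDFOR
\STATE {\bfseries Output:} $x_R$.
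\end{algorithmic}
\end{algorithm}

By DP-SGD we mean $T$ steps of \eqref{eq:dpsgd} from $x_0$, with uniformly random batches of size $B$. Its output $\hat x$ is uniform on $\{x_0,\dots,x_{T-1}\}$.

\begin{Lemma}[Privacy Guarantee]\label{lem:priv}
For arbitrary losses, DP-Chain is $\epsilon$-DP. For $\delta\le1/e$, DP-SGD with $B=N$ and $\sigma=4\sqrt{T\ln(1/\delta)}/(N\epsilon)$ is $(\epsilon,\delta)$-DP.
\end{Lemma}

\subsection{Convergence Guarantee of DP-Chain}

\begin{Theorem}\label{thm:chain}
Suppose that Assumption~\ref{as:moment} holds and $f(x_0)-\inf f\le\Delta$. Let
\[\alpha\triangleq R\gamma=24ab\,R^2J(J+\iota)\,\cE_p(K).\]
With probability at least $1-\beta$, the output of DP-Chain satisfies
\begin{equation}\label{eq:ekeland}
f(x)\ \ge\ f(x_R)-\alpha\|x-x_R\|-2^{-R}\Delta\qquad\text{for all }x\in\R^d .
\end{equation}
If Assumption~\ref{as:smooth} also holds and $R=\lceil\log_2(2+L_0\Delta/\cE^2+L_1\Delta/\cE)\rceil$, then on the same event
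\[
\|\nabla f(x_R)\|\le3\alpha=\tilde{\mathcal O}\big(\cE_p(K)\big).
\]
\end{Theorem}

Estimating entropy numbers turns the theorem into explicit privacy-utility trade-offs.

\begin{Corollary}\label{cor:chain}
Suppose that Assumption~\ref{as:smooth} holds and that all per-sample gradients lie in $K=\conv(\cC_s\cap G\B)$. Then, with probability at least $1-\beta$, the $\epsilon$-DP algorithm DP-Chain achieves
\[
\|\nabla f(x_R)\|=\tilde{\mathcal O}\left(G\min\Big\{\sqrt{\frac{s}{N\epsilon}},\ \frac{\sqrt{sd}}{N\epsilon}\Big\}\right).
\]
If $N\epsilon\ge s$, the expression inside $\tilde{\mathcal O}$ is at most $C\,\cE_\infty(K)$.
\end{Corollary}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:chain}]
A single exponential mechanism on a ball pays the entropy of the \emph{finest} scale times the sensitivity of the \emph{coarsest} scale. DP-Chain pairs each entropy with the sensitivity at its own scale. After about $k$ bits of the minimizer have been chosen, the remaining cell has dual diameter about $r_te_k(K)$, by the duality of metric entropy \cite{ams}. On this cell the loss increments have $p$-th moment of the same size, with or without convexity. Choosing the next $k$ bits with the best clipping threshold therefore costs about $r_te_k(K)(k/m)^{q}\le r_t\cE$.

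Each cell is scored by the infimum over the \emph{whole} cell. A coarse choice thus incurs no discretization error, and the costs of the $J$ levels simply add. Altogether we minimize over a ball of radius $r_t$ up to error $\gamma r_t/2$.

To pass to gradients, we add the penalty $\gamma\|x-x_t\|$. If the current gap is $\Delta_t$, the penalty confines the global infimum to the ball of radius $r_t=\Delta_t/\gamma$. The next gap is then $\Delta_t/2$. After $R$ rounds the gap is negligible, and the penalties have total slope at most $R\gamma$.
\end{proof}

\subsection{Convergence Guarantee of DP-SGD}

We now turn to an efficient algorithm. The dimension enters the analysis of DP-SGD only through the increase of $f$ under Gaussian noise. We say that $f$ has \emph{noise curvature} $\Lambda>0$ if
\begin{equation}\label{eq:lambda}
\E f(x+\nu Z)\le f(x)+\Lambda\nu^2/2\qquad\text{for all }x\in\R^d,\ \nu\ge0 .
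\end{equation}
Every $L$-smooth function has noise curvature $Ld$. Structured gradients force a much smaller value.

\begin{Lemma}\label{lem:rank}
Let $h:\R^d\to\R$ be $L$-smooth, and let the set $\{\nabla h(x):x\in\R^d\}$ have Hausdorff dimension at most $k$. Then $h$ satisfies \eqref{eq:lambda} with $\Lambda=Lk$.
\end{Lemma}

Inequality \eqref{eq:lambda} is linear in the function, so it passes from the losses to their average. This holds even though $\nabla f$ is typically dense and $\nabla^2f$ has full rank. The low-dimensional set may differ between records, and the algorithm need not know it.

\begin{Theorem}\label{thm:sgd}
Suppose that $f$ satisfies Assumption~\ref{as:smooth} and \eqref{eq:lambda}. Suppose also, as in \cite{yang}, that $\|\nabla\ell(x,\xi_i)-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|$ for all $x$ and $i$, where $\tau_0>0$ and $0\le\tau_1<1$. Run DP-SGD with any batch size and with
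\[
c\ge\frac{2\tau_0}{1-\tau_1},\qquad T\ge\frac{8L_1\Delta}{c},\qquad\eta=\sqrt{\frac{2\Delta}{Tc^2S}},\qquad\text{where }S=\Lambda\sigma^2+L_0+L_1c .
\]
Then $\E\|\nabla f(\hat x)\|\le\sqrt\Phi+2\Phi/c$, where $\Phi=2c\sqrt{2\Delta S/T}$.
\end{Theorem}

\begin{Corollary}\label{cor:sgd}
Let every loss be $L$-smooth with gradients in $\cC_s\cap G\B$, let $f(x_0)-\inf f\le\Delta$, and let $\delta\le1/e$. With suitable parameters and $T=\mathcal O(1+N^2\epsilon^2/s)$, DP-SGD is $(\epsilon,\delta)$-DP and
\[
\E\|\nabla f(\hat x)\|\le C\sqrt[4]{\frac{G^2L\Delta\; s\,\ln(1/\delta)}{N^2\epsilon^2}} .
\]
\end{Corollary}
This is the rate of \cite{yang} with $d$ replaced by $s$.

\subsection{On the Strength of the Variational Guarantee}

Inequality \eqref{eq:ekeland} is global and needs no smoothness. We record two consequences.

\textbf{Second-Order Stationarity.} Let $f$ have a $\rho$-Lipschitz Hessian, put $u=\sqrt{\alpha/\rho}$, and take $R$ large enough that $2^{-R}\Delta\le\alpha u$. Let $v$ be a unit eigenvector of $\nabla^2f(x_R)$ with eigenvalue $\lambda$. Averaging \eqref{eq:ekeland} over $x=x_R\pm uv$ gives $\lambda u^2/2+\rho u^3/6\ge-2\alpha u$. Hence $\nabla^2f(x_R)\succeq-5\sqrt{\rho\alpha}\,I_d$.

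\textbf{Bounds in Expectation.} Let $L_1=0$ and let $R$ be as in Theorem~\ref{thm:chain}. We always have $\|x_R-x_0\|\le2\Delta/\gamma$. Therefore $\|\nabla f(x_R)\|\le\sqrt{2L_0\Delta}+2L_0\Delta/\gamma\le2^{R+1}\cE$. Choosing $\beta=2^{-R}$ gives $\E\|\nabla f(x_R)\|=\tilde{\mathcal O}(\cE)$.

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for all private algorithms, with no limit on computation. The first uses $x_0=0$ and the loss
\begin{equation}\label{eq:quad}
\ell(x,\xi)=\ell_0(x)-\langle\xi,x\rangle,\qquad\ell_0(x)=\tfrac{L_0}2\|x\|^2,\qquad\xi\in\R^d .
\end{equation}
Here $\nabla f(x)=L_0x-\frac1N\sum_i\xi_i$, so finding a stationary point is exactly estimating one mean.

\begin{Theorem}\label{thm:lower}
Fix $K,p,L_0,\Delta$ and the loss \eqref{eq:quad}. Call a dataset admissible if it satisfies Assumptions~\ref{as:smooth} and~\ref{as:moment}.
\begin{enumerate}
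\item[(i)] For every $\epsilon$-DP algorithm there is an admissible dataset on which, with probability at least $1/5$,
\[\|\nabla f(\hat x)\|\ge\tfrac1{24}\min\big\{\cE_p(K),\sqrt{L_0\Delta}\big\}.\]
\item[(ii)] Let $K$ be a polytope with $V$ vertices, $L_0\Delta\ge e_1(K)^2$ and $\delta\le\epsilon/10$. For every $(\epsilon,\delta)$-DP algorithm there is an admissible dataset on which
\[\E\|\nabla f(\hat x)\|\ge c_0\,\cE_p(K)\big/\sqrt{\log V\,\log(N\epsilon)} .\]
\end{enumerate}
\end{Theorem}

An $L_0$-smooth objective has $\|\nabla f(x_0)\|\le\sqrt{2L_0\Delta}$. Theorems~\ref{thm:chain} and~\ref{thm:lower}(i) therefore show that the $\epsilon$-DP minimax rate for $L_0$-smooth non-convex objectives is
\[\tilde\Theta\big(\min\{\cE_p(K),\sqrt{L_0\Delta}\}\big)\]
for every body $K$, every $p$ and every dimension.

The loss \eqref{eq:quad} contains a dense regularizer. In the next bound the entire gradient is structured.

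\begin{Theorem}\label{thm:lowerstruct}
Let $G'=\min\{G,\sqrt{L\Delta}\}$, $N\epsilon\ge3\sqrt s\,G/G'$ and $\delta\le1/(24N)$. There is an $L$-smooth loss with gradients in $\cC_s\cap G\B$ with the following property. For every $(\epsilon,\delta)$-DP algorithm, some dataset with $f(0)-\inf f\le\Delta$ has
\[
\E\|\nabla f(\hat x)\|\ge c_0\min\left\{\sqrt{\frac{GG'\sqrt s}{N\epsilon}},\ \frac{G\sqrt d}{N\epsilon}\right\}.
\]
\end{Theorem}

If $d\ge N\epsilon\sqrt s$, the first term is the smaller one. It matches Corollary~\ref{cor:sgd} in $N$, $\epsilon$ and $s$, up to $\ln^{1/4}(1/\delta)$. When $L\Delta\le G^2$, it also matches in $G$, $L$ and $\Delta$. In this over-parameterized regime, neither variance reduction nor unlimited computation improves on DP-SGD. If $d\le N\epsilon\sqrt s$ and $L\Delta\ge G^2$, the second term is the smaller one, and DP-Chain attains it up to $\tilde{\mathcal O}(\sqrt s)$.

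\section{Concluding Remarks}\label{sec:end}

Under pure differential privacy, finding a stationary point of a non-convex empirical risk is as easy as estimating one gradient, up to logarithms, in every gradient geometry. Under approximate privacy the same holds for polytopes with few vertices, and DP-SGD is minimax optimal for over-parameterized models with structured gradients. Two questions remain. One is whether the factor $\sqrt s$ between Corollary~\ref{cor:chain} and Theorem~\ref{thm:lowerstruct} can be removed; at $s=d$ this is the Euclidean problem. The other is whether any polynomial-time algorithm attains the rate of DP-Chain.

\appendix

\section{Prerequisite Lemmas}

We write $e_k=e_k(K)$. Integrating Assumption~\ref{as:smooth} along a segment gives the descent inequality
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}2\|y-x\|^2\qquad\text{if }\|y-x\|\le1/L_1 .
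\end{equation}

\begin{Lemma}\label{lem:dual}
There are universal constants $a\ge2$ and $b\ge1$ such that, for every $k\ge1$, the ball $\B$ can be partitioned into at most $2^{bk}$ sets of $\|\cdot\|_{K^\circ}$-diameter at most $a\,e_k$.
\end{Lemma}
\begin{proof}
Let $\mathsf N(U,W)$ be the least number of translates of $W$ that cover $U$. The duality theorem of Artstein, Milman and Szarek \cite{ams} gives universal constants $a_0,b\ge1$ such that $\mathsf N(\B,a_0Q^\circ)\le\mathsf N(Q,\B)^b$ for every symmetric convex body $Q$ in every dimension. Here $Q^\circ$ is the polar body. Take $Q=K/e_k$. Then $\mathsf N(Q,\B)\le2^{k-1}$ and $Q^\circ=e_kK^\circ$. Make the resulting cover disjoint and put $a=2a_0$.
\end{proof}

\begin{Lemma}[Bias of clipped increments]\label{lem:bias}
Let Assumption~\ref{as:moment} hold and let $\|x-y\|_{K^\circ}\le h$. Write $w_i=u_i(x)-u_i(y)$. Then $\frac1N\sum_i|w_i|\le h$. If moreover $h=\kappa\,t^q$ and $c=\kappa\,t$ for some $\kappa,t>0$, then
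\[\frac1N\sum_i|w_i-\clip_c(w_i)|\le\kappa .\]
\end{Lemma}
\begin{proof}
We have $|w_i|\le h\int_0^1\|\nabla u_i(y+\theta(x-y))\|_K\,d\theta$. Minkowski's inequality gives $(\frac1N\sum_i|w_i|^p)^{1/p}\le h$, which implies the first claim. If $p=\infty$, then $h=c$ and nothing is clipped. Otherwise $|w-\clip_c(w)|\le|w|^p/c^{p-1}$, and $h^p/c^{p-1}=\kappa\,t^{pq-(p-1)}=\kappa$.
\end{proof}

\begin{Lemma}\label{lem:cone}
Both cones $\cC_s$ have the following properties.
\begin{enumerate}
\item[(a)] The Hausdorff dimension of $\cC_s$ is at most $2s$.
\item[(b)] $\cC_s$ contains $\lfloor d/s\rfloor$ mutually orthogonal subspaces of dimension $s$.
\item[(c)] $\E\max_{g\in\cC_s\cap\B}\langle g,Z\rangle\le C\sqrt{s\ln(ed/s)}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The sparse cone is the union of the $\binom ds$ coordinate subspaces of dimension $s$. This gives (a) and (b), and (c) follows from Gaussian concentration and a union bound.

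The layered cone is the image of $\R^{2Hnr}$ under the polynomial map $(U_l,W_l)_l\mapsto(U_lW_l^\top)_l$, which gives (a). For (b), take $\lfloor n/r\rfloor=\lfloor d/s\rfloor$ disjoint groups of $r$ row indices. For each group, take the tuples supported on those rows. For (c), split $Z$ into matrices $Z_1,\dots,Z_H$. The maximum is at most $(r\sum_l\|Z_l\|_{\rm op}^2)^{1/2}$, and $\E\|Z_l\|_{\rm op}^2\le Cn$ \cite{vershynin}.
\end{proof}

\begin{Lemma}[Two points]\label{lem:two}
Let $P,Q$ be distributions on a Euclidean space with $P(S)\le eQ(S)+0.3$ and $Q(S)\le eP(S)+0.3$ for all events $S$. Then for all points $\mu,\mu'$,
\[\tfrac12\E_{X\sim P}\|X-\mu\|+\tfrac12\E_{X\sim Q}\|X-\mu'\|\ge\|\mu-\mu'\|/6 .\]
\end{Lemma}
\begin{proof}
Let $S$ be the set where the density of $P$ exceeds that of $Q$. The overlap of the two distributions is $\omega=Q(S)+P(S^c)$. Adding $1-P(S^c)\le eQ(S)+0.3$ and $1-Q(S)\le eP(S^c)+0.3$ gives $\omega\ge1.4/(1+e)>1/3$. By the triangle inequality, the left side of the claim is at least $\omega\|\mu-\mu'\|/2$.
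\end{proof}

\section{Proofs for DP-Chain}

Put $f_0=f$ and $f_{t+1}=f_t+\gamma\|\cdot-x_t\|$. With $\bar u=\frac1N\sum_iu_i$, we have $f_{t+1}=\psi_t+\bar u$.

\subsection{Error of One Round}

\begin{Lemma}\label{lem:round}
Let Assumption~\ref{as:moment} hold. Conditionally on the earlier rounds, with probability at least $1-\beta/R$,
\[f_{t+1}(x_{t+1})\le\inf_{x_t+r_t\B}f_{t+1}+\gamma r_t/2 .\]
\end{Lemma}
\begin{proof}
Write $\phi=f_{t+1}$, $\kappa=a\,r_t\cE$ and $h_j=\kappa\,(m/2^j)^q$. For $0\le j\le J$ we have $2^j\le m$, so \eqref{eq:rate} gives $a\,r_te_{2^j}\le h_j$. Hence $A_j$ has $\|\cdot\|_{K^\circ}$-diameter at most $h_j$. For $j\ge1$ this follows from the choice of $\cP_j$. For $j=0$ the diameter is $2r_te_1$, and $a\ge2$.

Fix a level $j<J$ with anchor $y$. Since $c_{t,j}=\kappa m/2^j$, Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:unif}
|\hat f(x)-\phi(x)+\bar u(y)|\le\kappa\qquad\text{for all }x\in A_j .
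\end{equation}
The candidate cells partition $A_j$, so the least score among them is $\inf_{A_j}\hat f$. There are at most $\exp(b2^{j+1})$ candidates. The inverse temperature is
\[\lambda=\frac{m}{4RJc_{t,j}}=\frac{2^j}{4RJ\kappa}.\]
A candidate whose score exceeds the least score by $w$ has probability at most $e^{-\lambda w}$. So, except with probability $e^{-\iota}=\beta/(RJ)$,
\[
\inf_{A_{j+1}}\hat f-\inf_{A_j}\hat f\le\frac{b2^{j+1}+\iota}{\lambda}=4RJ\kappa\,(2b+2^{-j}\iota).
\]
The constant $\bar u(y)$ in \eqref{eq:unif} cancels in this difference. Thus
\begin{equation}\label{eq:level}
\inf_{A_{j+1}}\phi-\inf_{A_j}\phi\le2\kappa+4RJ\kappa\,(2b+2^{-j}\iota).
\end{equation}

Now consider the last step, and take any $x\in A_J$. We have $\psi_t(x_{t+1})\le\psi_t(x)$. Lemma~\ref{lem:bias} gives $|\bar u(x_{t+1})-\bar u(x)|\le h_J$, and $h_J\le2\kappa$ because $2^J>m/2$. So $\phi(x_{t+1})\le\inf_{A_J}\phi+2\kappa$.

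Take a union bound over the $J$ levels and sum \eqref{eq:level}. This gives
\[
\phi(x_{t+1})-\inf_{A_0}\phi\le\kappa\big(2J+2+8RJ(bJ+\iota)\big)\le12b\,RJ(J+\iota)\,\kappa=\gamma r_t/2 .\qedhere
\]
\end{proof}

\subsection{Final Procedures in Proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
With probability at least $1-\beta$, the conclusion of Lemma~\ref{lem:round} holds in every round. On this event we show by induction that
\begin{equation}\label{eq:inv}
f_t(x_t)-\inf f_t\le2^{-t}\Delta\qquad(0\le t\le R).
\end{equation}
The case $t=0$ is assumed. Suppose \eqref{eq:inv} holds for some $t<R$, and recall that $\gamma r_t=2^{-t}\Delta$. If $\|x-x_t\|>r_t$, then
\[f_{t+1}(x)\ge\inf f_t+\gamma r_t\ge f_t(x_t)=f_{t+1}(x_t).\]
So the infimum of $f_{t+1}$ over $x_t+r_t\B$ equals its infimum over $\R^d$. Lemma~\ref{lem:round} now gives \eqref{eq:inv} for $t+1$.

The function $f_R-f$ is $R\gamma$-Lipschitz. Hence \eqref{eq:inv} at $t=R$ implies \eqref{eq:ekeland}.

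For the gradient bound, let $g=\|\nabla f(x_R)\|$, which we may assume is positive. Let $u=\min\{\cE/L_0,1/L_1\}$. The choice of $R$ ensures $2^{-R}\Delta\le\cE u$. Apply \eqref{eq:ekeland} and \eqref{eq:descent} at $x=x_R-u\nabla f(x_R)/g$:
\[
-\alpha u-\cE u\le f(x)-f(x_R)\le-gu+\frac{L_0+L_1g}2u^2\le-\frac{gu}2+\frac{\cE u}2 .
\]
Therefore $g\le2\alpha+3\cE\le3\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
Assumption~\ref{as:moment} holds with $\ell_0=0$ and $p=\infty$. By Lemma~\ref{lem:cone}(c), the Gaussian width $w=\E\|Z\|_{K^\circ}$ is at most $CG\sqrt{s\ln(ed/s)}$. Sudakov's inequality \cite{vershynin} states that $e_k\le Cw/\sqrt k$ for all $k$.

For $\theta\le1$, the ball $\B$ is covered by at most $(3/\theta)^d$ balls of radius $\theta$. For $k>d$ this gives $e_k\le3\cdot2^{-(k-d)/d}e_d$, and so $ke_k\le Cde_d$. It follows that
\[\cE_\infty(K)\le Cw\sqrt{\min\{m,d\}}/m,\]
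and Theorem~\ref{thm:chain} gives the first claim.

For the second claim, let $M=\lfloor\min\{m,d\}/s\rfloor\ge1$. By Lemma~\ref{lem:cone}(b) and the Cauchy--Schwarz inequality, $K$ contains a ball of radius $G/\sqrt M$ in a subspace of dimension $Ms$. Comparing volumes in that subspace gives $e_{Ms}\ge G/(2\sqrt M)$. Hence
\[\cE_\infty(K)\ge\frac{Gs\sqrt M}{2m}\ge\frac{G\sqrt{s\min\{m,d\}}}{3m}.\qedhere\]
\end{proof}

\section{Proofs for DP-SGD}

\subsection{Upper Bound on the Noise Curvature}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
By Rademacher's theorem, $\nabla h$ is differentiable almost everywhere. Let $Q=Q(y)$ be its derivative at such a point $y$, so that $\|Q\|_{\rm op}\le L$. Let $U=(\ker Q)^\perp$ and let $Q^+$ be the pseudo-inverse. The continuous map
\[F:U\to U,\qquad F(u)=Q^+\big(\nabla h(y+u)-\nabla h(y)\big),\]
satisfies $F(u)=u+o(\|u\|)$.

Choose $\theta>0$ such that $\|F(u)-u\|\le\theta/2$ on the ball $U\cap\theta\B$. For $v\in U$ with $\|v\|\le\theta/2$, the map $u\mapsto v+u-F(u)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, and there $F(u)=v$. So an affine image of the set of gradients of $h$ contains a ball of $U$. Affine maps do not increase Hausdorff dimension. Hence $\operatorname{rank}Q=\dim U\le k$, and $\tr Q\le Lk$.

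For $\nu>0$, Gaussian integration by parts for the Lipschitz map $\nabla h$ gives
\[\frac{d}{d\nu}\E h(x+\nu Z)=\E\langle\nabla h(x+\nu Z),Z\rangle=\nu\,\E\tr Q(x+\nu Z)\le\nu Lk .\]
Integrating in $\nu$ completes the proof.
\end{proof}

\subsection{Final Procedures in Proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Fix an iterate $x$. Let $g=\|\nabla f(x)\|$ and $\varphi=\min\{g^2,cg/2\}$. Let $\bar g$ be the batch average of the clipped gradients, so that $\|\bar g\|\le c$. We first show
\begin{equation}\label{eq:first}
\E\langle\nabla f(x),\bar g\rangle\ge\varphi ,
\end{equation}
using the case split of \cite{yang}. Note that $\tau_0\le(1-\tau_1)c/2$.

If $g\le c/2$, then $\|g^{(i)}\|\le\tau_0+(1+\tau_1)g\le c$. Nothing is clipped, and the left side of \eqref{eq:first} equals $g^2$.

If $g>c/2$, then $\|g^{(i)}-\nabla f(x)\|\le g$. So $\langle\nabla f(x),g^{(i)}\rangle\ge0$ and $\|g^{(i)}\|\le2g$. Every clipping factor is then at least $c/(2g)$, and the left side is at least $cg/2$.

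Next, $T\ge8L_1\Delta/c$ and $S\ge L_1c$ imply $L_1\eta c\le1/2$. Apply \eqref{eq:lambda} at the point $x-\eta\bar g$, and then \eqref{eq:descent} and \eqref{eq:first}:
\[
\E f(x^+)\le f(x)-\eta\varphi+\frac{\eta^2c^2}2\big(L_0+L_1g+\Lambda\sigma^2\big).
\]
Since $g\le c+2\varphi/c$, we have $\eta^2c^2L_1g/2\le\eta^2c^2\cdot L_1c/2+\eta\varphi/2$. Therefore
\[\E f(x^+)\le f(x)-\frac\eta2\varphi+\frac{\eta^2c^2S}2 .\]
Summing over the $T$ steps shows that, at the random iterate $\hat x$,
\[\E\varphi\le\frac{2\Delta}{\eta T}+\eta c^2S=\Phi.\]
Finally $g\le\sqrt\varphi+2\varphi/c$, and Jensen's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
By Lemmas~\ref{lem:rank} and~\ref{lem:cone}(a), each loss satisfies \eqref{eq:lambda} with $\Lambda=2sL$, and so does $f$. Apply Theorem~\ref{thm:sgd} with $(L_0,L_1)=(L,0)$, $(\tau_0,\tau_1)=(2G,0)$ and $c=4G$. Take $T=\lceil m^2/(4s)\rceil$, and take $B$ and $\sigma$ from Lemma~\ref{lem:priv}. Then
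\[\frac ST=\frac{16\Lambda\ln(1/\delta)}{m^2}+\frac LT\le\frac{18\Lambda\ln(1/\delta)}{m^2}.\]
Put $\zeta=\sqrt{\Lambda\Delta\ln(1/\delta)}/m$. We get $\Phi\le48G\zeta$, and hence $\E\|\nabla f(\hat x)\|\le\sqrt{48G\zeta}+24\zeta$. If $\zeta\le G$, this is at most $31\sqrt{G\zeta}$. If $\zeta>G$, then $\|\nabla f(\hat x)\|\le G\le\sqrt{G\zeta}$.
\end{proof}

\section{Proofs for the Lower Bounds}

For the loss \eqref{eq:quad} and a dataset with mean $\mu$, we have $\nabla f(x)=L_0x-\mu$ and $f(0)-\inf f=\|\mu\|^2/(2L_0)$. We also use the inequality $\E(\sum_jX_j^2)^{1/2}\ge(\sum_j(\E|X_j|)^2)^{1/2}$, which follows from Jensen's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $k$ attain the maximum in \eqref{eq:rate}, and let $k'=\lceil k/2\rceil$. Maximality gives $e_{k'}\le(k/k')^qe_k\le2e_k$.

A maximal $(e_k/2)$-separated subset of $K$ is an $(e_k/2)$-cover, so it has more than $2^{k-1}$ points. Cover $K$ by $2^{k'-1}$ balls of radius $e_{k'}$. One ball contains more than $2^{k-k'}$ of the separated points. Fix one such point $v_0$, and let $W$ consist of the vectors $(v-v_0)/2$ for the separated points $v$ in that ball. Then $0\in W\subseteq K$ and $|W|-1\ge2^{(k-1)/2}$. The points of $W$ have norm at most $2e_k$ and are at least $e_k/4$ apart.

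Set
\[n_0=\lceil k/(3\epsilon)\rceil\le N,\qquad\theta=\min\Big\{\frac13\Big(\frac km\Big)^q,\ \frac{\sqrt{L_0\Delta}}{2e_k}\Big\}\le\Big(\frac{n_0}N\Big)^q .\]
For $w\in W$, let $\D_w$ consist of $n_0$ copies of $(\theta N/n_0)w$ followed by zeros. The moment in Assumption~\ref{as:moment} is at most $\theta(N/n_0)^q\le1$. The mean is $\theta w$, so the gap is at most $\Delta/2$. Thus $\D_w$ is admissible.

The events $S_w=\{\|L_0\hat x-\theta w\|<\theta e_k/8\}$ are disjoint. Suppose that $S_w$ has probability at least $4/5$ under $\D_w$ for every $w$. Each $\D_w$ differs from $\D_0$ in at most $n_0$ records, and $\epsilon n_0\le k/3+1$. Group privacy gives
\[
\frac15\ge\sum_{w\ne0}\Pr_{\D_0}[S_w]\ge\frac45\cdot2^{(k-1)/2}e^{-k/3-1}\ge\frac{4}{5\sqrt2\,e}>\frac15 ,
\]
a contradiction. So on some $\D_w$, with probability at least $1/5$,
\[\|\nabla f(\hat x)\|\ge\theta e_k/8=\min\{\cE/24,\ \sqrt{L_0\Delta}/16\}.\qedhere\]
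\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Choose vertices $v_1,\dots,v_d$ greedily, each as far as possible from the span of the earlier ones. Let $\sigma_1\ge\sigma_2\ge\cdots$ be these distances, with $\sigma_j=0$ for $j>d$. Let $b_1,\dots,b_d$ be the corresponding Gram--Schmidt basis. Put
\[\Gamma=\max_{1\le k\le m}k^{q-1/2}\sigma_k\ \ge\sigma_1=e_1 .\]

\emph{Step 1: the error is at least $\Gamma/(6m^q)$.} Let $k$ attain the maximum, and let $n_1=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Then $kn_1\le N$. Draw independent uniform signs $\chi_1,\dots,\chi_k$. The dataset contains $n_1$ copies of $(N/(kn_1))^{1/p}\chi_jv_j$ for each $j\le k$, and zeros elsewhere. It satisfies Assumption~\ref{as:moment}. Its mean is
\[\mu=\theta\sum_{j\le k}\chi_jv_j,\qquad\theta=\frac1k\Big(\frac{kn_1}N\Big)^q\ge\frac1{2k}\Big(\frac km\Big)^q .\]
Since $\mu\in K$, the gap is at most $e_1^2/(2L_0)\le\Delta$.

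Flipping $\chi_j$ changes $n_1$ records and moves $\langle\mu,b_j\rangle$ by $2\theta\sigma_j$. By group privacy, the two output distributions satisfy the hypothesis of Lemma~\ref{lem:two}, because $n_1\epsilon\le1$ and $en_1\delta\le0.3$. Conditioning on the other signs, we get $\E|\langle\nabla f(\hat x),b_j\rangle|\ge\theta\sigma_j/3$. Hence
\[\E\|\nabla f(\hat x)\|\ge\theta\sqrt k\,\sigma_k/3\ge\Gamma/(6m^q).\]
Some choice of the signs achieves this bound.

\emph{Step 2: $m^q\cE\le C\Gamma\sqrt{\log V\log m}$.} Fix an integer $l$ with $1\le l\le m$, and set
\[l_0=\Big\lfloor\frac{l-1}{2\log_2(3m)}\Big\rfloor,\qquad t=\Big\lfloor\frac{l-1}{2\log_2V}\Big\rfloor .\]
Then $1\le l/(l_0+1)\le4\log_2(3m)$ and $t+1\ge l/(4\log_2V)$. Let $\Pi$ be the projection onto the span of the $v_j$ with $j\le l_0$. The set $\Pi K$ is covered by at most $(3m)^{l_0}$ balls of radius $\sigma_1/m$.

The set $(I-\Pi)K$ is the convex hull of $V$ points of norm at most $\sigma_{l_0+1}$. By Maurey's sampling argument \cite{vershynin}, for $t\ge1$ it is covered by $V^t$ balls of radius $\sigma_{l_0+1}/\sqrt t$. For $t=0$, one ball of radius $\sigma_{l_0+1}$ suffices. In both cases the radius is at most $\sigma_{l_0+1}\sqrt{2/(t+1)}$.

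Since $(3m)^{l_0}V^t\le2^{l-1}$, combining the two covers gives
\[
l^qe_l\le\sigma_1+l^{q-1/2}\sigma_{l_0+1}\sqrt{8\log_2V}\le\Gamma+\Big(\frac l{l_0+1}\Big)^{q-1/2}\Gamma\sqrt{8\log_2V}.
\]
As $q-1/2\le1/2$, the right side is at most $C\Gamma\sqrt{\log V\log m}$. The two steps prove the claim.
\end{proof}

The last proof needs a standard fingerprinting bound \cite{buv,bsu}. We include its proof to fix the constants.

\begin{Lemma}\label{lem:fp}
Let $n_0=\lceil\sqrt s/(24\epsilon)\rceil$ and $\delta\le1/(24n_0)$. There is a distribution of $z_1,\dots,z_{n_0}\in\{\pm1\}^s$ such that every $(\epsilon,\delta)$-DP estimate $Y$ of their mean $\bar z$ has $\E\|Y-\bar z\|\ge\sqrt s/6$.
\end{Lemma}
\begin{proof}
If $n_0=1$, take $z_1=\pm(1,\dots,1)$ and apply Lemma~\ref{lem:two}. Otherwise $n_0\le\sqrt s/(12\epsilon)$. Draw $\pi$ uniformly from $[-1,1]^s$, and then draw independent $z_i$ with independent coordinates and mean $\pi$. Projecting onto the cube, we may assume $Y\in[-1,1]^s$.

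Differentiating the likelihood gives
\[(1-\pi_j^2)\,\partial_{\pi_j}\E[Y_j\mid\pi]=\E\Big[Y_j\sum_i(z_{ij}-\pi_j)\,\Big|\,\pi\Big].\]
Integrate by parts in $\pi_j$ and sum over $j$. This yields $2\E\langle Y,\pi\rangle=\sum_i\E X_i$, where $X_i=\langle Y,z_i-\pi\rangle$.

Let $Y'$ be the output when $z_i$ is replaced by a fresh copy, and let $X_i'=\langle Y',z_i-\pi\rangle$. Then $X_i'$ has mean zero and variance at most $s$. So its positive and negative parts have the same mean, which is at most $\sqrt s/2$. Both $|X_i|$ and $|X_i'|$ are at most $2s$. Applying privacy to the positive and negative parts separately gives
\[\E X_i\le(e^\epsilon-e^{-\epsilon})\sqrt s/2+4s\delta\le2\epsilon\sqrt s+4s\delta .\]
Hence $\E\langle Y,\pi\rangle\le n_0(\epsilon\sqrt s+2s\delta)\le s/6$. On the other hand, $\E\langle\bar z,\pi\rangle=s/3$. Therefore $\sqrt s\,\E\|Y-\bar z\|\ge\E\langle\bar z-Y,\pi\rangle\ge s/6$.
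\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerstruct}]
Let $n_0$ be as in Lemma~\ref{lem:fp}, and let $n_1=\lceil n_0G/G'\rceil$. Then
\[n_0\le n_1\le2n_0G/G'\le3\sqrt s\,G/(\epsilon G')\le N .\]
Let $M=\min\{\lfloor d/s\rfloor,\lfloor N/n_1\rfloor\}\ge1$. Take $M$ of the subspaces in Lemma~\ref{lem:cone}(b), and write $x^{(j)}\in\R^s$ for the coordinates of $x$ in the $j$-th one.

Let $h$ be the Huber function on $\R^s$ with $h(0)=0$ whose gradient at $y$ is the projection of $Ly$ onto the ball of radius $G/2$. A record is either a dummy with zero loss, or a pair $(j,z)$ with $j\le M$ and $z\in\{\pm1\}^s\cup\{0\}$. The loss of such a pair is
\[\ell(x,(j,z))=h(x^{(j)})-\frac G{2\sqrt s}\langle z,x^{(j)}\rangle .\]
This loss is $L$-smooth, and its gradients lie in $\cC_s\cap G\B$.

Give each block $j$ exactly $n_1$ records. Draw $n_0$ of them from the distribution of Lemma~\ref{lem:fp}, independently across blocks, and let $\bar z_j$ be their mean. The other $n_1-n_0$ records have $z=0$. Fill the rest of the dataset with dummies. Then
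\[
f(x)=\frac{n_1}N\sum_{j\le M}\big(h(x^{(j)})-\langle\mu_j,x^{(j)}\rangle\big),\qquad\mu_j=\frac{Gn_0}{2n_1\sqrt s}\,\bar z_j .
\]
We have $\|\mu_j\|\le G'/2\le G/2$, so the $j$-th summand has minimum $-\|\mu_j\|^2/(2L)\ge-\Delta/8$. Since $Mn_1\le N$, it follows that $f(0)-\inf f\le\Delta$.

The $j$-th block of $\nabla f(\hat x)$ equals
\[\frac{Gn_0}{2N\sqrt s}(Y_j-\bar z_j),\qquad\text{where }Y_j=\frac{2n_1\sqrt s}{Gn_0}\nabla h(\hat x^{(j)}).\]
With the other blocks fixed, $Y_j$ is an $(\epsilon,\delta)$-DP estimate of $\bar z_j$. By Lemma~\ref{lem:fp}, each block of the gradient has expected norm at least $Gn_0/(12N)$. Hence
\[\E\|\nabla f(\hat x)\|\ge\frac{\sqrt M\,Gn_0}{12N}.\]
Now substitute $M\ge\frac12\min\{d/s,\ NG'/(2n_0G)\}$ and $n_0\ge\sqrt s/(24\epsilon)$. This gives the stated bound on average over the datasets, and therefore for one of them.
\end{proof}

\section{Proof for Privacy Guarantee}

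\begin{proof}[Proof of Lemma~\ref{lem:priv}]
DP-Chain uses the data only in its $RJ$ draws. Given the earlier draws, the candidate cells, the anchor, the threshold and $\psi_t$ are all fixed. Replacing one record changes $\hat f$ by at most $2c_{t,j}/N$ at every point, and so changes every score $\inf_A\hat f$ by at most this amount. Each exponent thus moves by at most $\epsilon/(2RJ)$. The draw is therefore $\epsilon/(RJ)$-DP \cite{mt}, and composition over the $RJ$ draws gives $\epsilon$-DP.

In DP-SGD with $B=N$, each step applies the Gaussian mechanism with sensitivity $2c/N$ and standard deviation $c\sigma$. By \cite{bs}, the $T$ steps together are $\rho$-zero-concentrated DP with
\[\rho=\frac{2T}{N^2\sigma^2}=\frac{\epsilon^2}{8\ln(1/\delta)},\]
and this implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. For $\epsilon\le1$ and $\delta\le1/e$, the first parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$.
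\end{proof}

\end{document}
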